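# The trade-off between memory and reads in parameter-shared embedding tables: dense Gaussian capacity with $n^{o(1)}$ reads per token

Claude

*Autonomous unpublished manuscript*

## Abstract

A parameter sharing setup (PSS) replaces an $n\times d$ embedding table with a small learnable memory and a fixed recovery map. The dense Gaussian map has strong guarantees, but it reads the whole memory for every token. This paper asks how much extra memory one must pay to read less. Asymptotically, the answer is none.

When $d$ and the compression ratio are $n^{o(1)}$, we construct a linear map with $n^{o(1)}$ reads and $1+o(1)$ times the memory of the dense map. Fix any closed set of acceptable tables, such as a sublevel set of a nonconvex loss. If the dense map is likely to represent one of them, then so is the new map, up to an error in every row that is a vanishing fraction of the root-mean-square row norm.

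The construction also satisfies Gordon's escape theorem for every set, with the sharp constant. This gives a single map that approximates all tables with optimal memory, including the leading constant for wide embeddings. At a fixed compression ratio, recovery by Johnson–Lindenstrauss transforms needs $\Omega(\sqrt n)$ reads, while the new map needs $\exp(\tilde O(\sqrt{\log n}))$.

## 1 Introduction

Recommendation models keep one learned vector for each of hundreds of millions of tokens, and these vectors account for nearly all of their size. Parameter sharing computes the vectors from a much smaller memory. Common forms are (1) hashing whole rows [2], (2) composing rows from several small tables [3], and (3) hashing chunks into one array [4].

Desai and Shrivastava [1] describe all of these as parameter sharing setups. They prove a memory bound using a dense Gaussian map. They then reach $10000\times$ compression in experiments using a hashed map, whose lookups are cheap. Their theorem and their experiments thus sit at opposite extremes in the number of memory reads.

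This paper asks, "Does a recovery map lose capacity by reading only a small part of its memory?" Approximating one given table is too narrow a test. In end-to-end training, any table with low loss will do, and these tables can form an arbitrary set. We therefore compare a sparse map with the dense map on every set of tables.

There is reason to expect a loss. Sparse Johnson–Lindenstrauss transforms [5] need polynomially many reads to match the dense map's accuracy at a fixed compression ratio. Random sparse sign matrices need polynomially many even if the memory is optimized freely [16].

We show that the loss can be avoided. The reason is that only the column space of the map matters. We build a dense matrix that behaves like a Gaussian one, but whose column space lies inside that of a very sparse matrix with almost the same number of columns.

## 2 Theory of parameter sharing with few reads

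### 2.1 Linear parameter sharing setup

**Definition 1 (Linear PSS).** A linear PSS is a matrix $R\in\mathbb R^{n\times k}$, fixed before training. A memory $M\in\mathbb R^{k\times d}$ represents the table $RM$. The PSS makes $t$ *reads* if each row of $R$ has at most $t$ nonzero entries. A matrix is *$t$-sparse* if this holds for both its rows and its columns.

Write $E[i]$ for row $i$ of $E$, and $\|E\|_{2,\infty}=\max_i\|E[i]\|_2$. The $(1\pm\epsilon)$ PSS condition of [1] is equivalent to $\|RM-E\|_{2,\infty}\le\epsilon$. Up to scaling, the dense map of [1] is the matrix $G\in\mathbb R^{n\times k}$ with independent standard Gaussian entries.

Throughout, $n\ge3$, logarithms are natural, and $c,C$ are positive absolute constants. For $0<\theta\le1/2$, put
$$\ell=\log(\theta^{-1}\log n),\qquad \Lambda(n,\theta)=\sqrt{\ell\log n}\,\log\Big(2+\frac{\log n}{\ell}\Big).$$
Our read bounds have the form $e^{O(\Lambda)}$. This is

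- $\exp(O(\sqrt{\log n}\,(\log\log n)^{3/2}))$ if $1/\theta$ is at most polylogarithmic;
- $n^{o(1)}$ if $1/\theta=n^{o(1)}$;
- $n^{O(\sqrt\alpha\log(2/\alpha))}$ if $1/\theta=n^\alpha$ for fixed $\alpha\in(0,1)$.

We will use that $\theta'\ge(\theta/\log n)^{O(1)}$ implies $\Lambda(n,\theta')=O(\Lambda(n,\theta))$.

### 2.2 Reads of a PSS via Johnson–Lindenstrauss transforms

The construction in [1] stores $M=SE$ and recovers $S^\top M$. As a baseline, we record a simple variant of known sparsity lower bounds [6].

**Theorem 2.** Let $S\in\mathbb R^{k\times n}$ have at most $t$ nonzeros per column, with $k\le n/4$. Suppose $\|S^\top Se_j-e_j\|_\infty\le\epsilon$ for at least half of the one-column tables $e_j$. Then $t\ge1/(2\epsilon)-1$.

*Proof.* Keep only these $n'\ge n/2$ columns. A row $s$ with $z$ nonzeros satisfies
$$\|s\|_2^4\le\|Ss\|_2^2\le\|s\|_2^2+\epsilon\|s\|_1^2\le(1+\epsilon z)\|s\|_2^2.$$
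Thus $\|s\|_2^2\le1+\epsilon z$. Summing over rows gives $n'(1-\epsilon)\le k+\epsilon n't$. ∎

At a fixed compression ratio, the best accuracy for all unit vectors is $\epsilon=\Theta(n^{-1/2})$ [9]. This recipe needs $\Omega(\sqrt n)$ reads to reach it.

### 2.3 PSS for an arbitrary downstream model

**Theorem 3 (Main theorem).** Let $1\le k\le n/2$, $d\ge1$ and $0<\eta\le1/2$. There is a random linear PSS $R$, with at most $k+\eta n$ columns and $e^{O(\Lambda(n,\eta/d))}$ reads, that has the following property.

Let $\mathcal C\subset\mathbb R^{n\times d}$ be any closed set such that
$$\Pr[\,GM\in\mathcal C\text{ for some }M\in\mathbb R^{k\times d}\,]\ge2e^{-c\eta^4n}.$$
Then, with probability at least $1-e^{-c\eta^4n}$, there are a table $E\in\mathcal C$ and a memory $M'$ with
$$\|RM'-E\|_{2,\infty}\le\eta\,\frac{\|E\|_F}{\sqrt n}.$$

*Proof.* See Appendix C. Gaussian interpolation gives a small error in Frobenius norm. A few extra columns then spread this error evenly over the tokens. ∎

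Suppose that $d$ and $n/k$ are $n^{o(1)}$, and take $\eta=k/(n\log n)$. The memory then has $(1+o(1))k$ rows, and each token reads $n^{o(1)}$ of them. The distribution of $R$ does not depend on $\mathcal C$.

For example, let the training loss be any function that is $L$-Lipschitz in $\|\cdot\|_{2,\infty}$. Suppose the dense map is likely to admit loss $a$ with a table of root-mean-square row norm at most 1. Then the sparse map admits loss $a+L\eta$ with high probability.

### 2.4 $(1\pm\epsilon)$ PSS for all tables at once

For a nonempty compact subset $T$ of the unit sphere, let $w(T)=\mathbb E\max_{y\in T}\langle g,y\rangle$, where $g$ is standard Gaussian. Gordon [7] showed that $\ker G^\top$ is likely to miss $T$ once $\sqrt k$ slightly exceeds $w(T)$. The same threshold holds for a sparse matrix.

**Theorem 4.** Let $1\le k\le n$ and $0<\eta\le1/2$. There is a random $e^{O(\Lambda(n,\eta k/n))}$-sparse matrix $R$, with $n$ rows and at most $(1+\eta)k$ columns, such that for every such $T\subset\mathbb R^n$,
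$$\Pr[\ker R^\top\cap T\ne\emptyset]\le\exp\Big(-\tfrac14\big((1-\eta)\sqrt k-1-w(T)\big)_+^2\Big).$$

*Proof.* See Appendix B. We apply Gordon's comparison inequality to memories with no large entry. ∎

The leading constant is optimal, as one sees by taking $T$ to be the unit sphere of a subspace.

We now treat a table as a vector of $nd$ scalars drawn from one array, as in [4]. Reads are then counted per entry.

**Corollary 5.** Let $1\le K\le n$ and $0<\eta\le1/2$. There is an $e^{O(\Lambda(nd,\eta K/n))}$-sparse linear map $R:\mathbb R^m\to\mathbb R^{n\times d}$ with
$$m\le(1+\eta)\,K\big(\sqrt d+\sqrt{2\log(n/K)}+3\big)^2$$
such that every table $E$ has a memory $M$ with $\|RM-E\|_{2,\infty}\le\|E\|_F/\sqrt K$.

Every linear map with this guarantee, sparse or not, has $m\ge(K-1)d$. If $K\ge C$, it also has $m\ge cK\log(en/K)$.

*Proof.* See Appendix B. The guarantee is dual to an escape statement. ∎

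The memory is therefore optimal in order for $K\ge C$. When $K$ and $d/\log(en/K)$ tend to infinity and $\eta\to0$, it is $(1+o(1))Kd$, and the constant is optimal too.

For tables with largest singular value at most $\sigma$, take $K=d\sigma^2/\epsilon^2$. This gives a $(1\pm\epsilon)$ PSS within the memory bound $O(\sigma^2\epsilon^{-2}d(d+\log n))$ of [1], using one sparse map for all such tables.

### 2.5 The new PSS in practice

**Scale.** The results are asymptotic. The proof gives no useful read bound at the size of the Criteo datasets, and we report no experiments.

**Training.** The theorems concern which tables can be represented. We do not bound the condition number of $R$ or the number of gradient steps.

**Cost of the mapping.** We count learnable memory only. Like the Gaussian map of [1], our map uses fully independent randomness, which would be expensive to store.

### 2.6 The new PSS and existing methods

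- **Training in random subspaces.** Li et al. [10] train through dense, sparse and Hadamard-based maps. Larsen et al. [11] explain the behavior of dense maps using Gordon's theorem. Theorem 3 compares a sparse map with the dense one on arbitrary sublevel sets.
- **Sparse versions of Gordon's theorem.** Oymak and Tropp [12] obtain the sharp threshold for independent entries, under moment conditions that keep the matrix polynomially dense. Bourgain, Dirksen and Nelson [13] prove the stronger conclusion of norm preservation. They lose polylogarithmic factors in dimension, and their sparsity depends on the set and can be polynomial.
- **Euclidean sections of $\ell_1$.** The case $d=1$ of Corollary 5 is dual to this problem. The constructions in [14, 15] have sparsity $n^\alpha$ and lose a factor $2^{O(1/\alpha)}$ in accuracy. Random sparse sign matrices suffer a matching loss [16]. These results concern one norm, whereas Theorems 3 and 4 cover all sets and preserve the leading constant in the memory.

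Table 1 compares the maps at a fixed compression ratio and fixed $d$.

| Map | Reads | Worst-case error relative to the dense map |
|---|---|---|
| Dense Gaussian [1, 7] | $\Theta(n)$ | $1$ |
| Sparse transform with $M=SE$ (Theorem 2) | $t$ | $\Omega(\sqrt n/t)$ |
| Random sparse signs, free memory [16] | $t$ | $n^{\Omega(1/\log t)}$ |
| Expander or tensor constructions [14, 15] | $n^\alpha$ | $2^{O(1/\alpha)}$ |
| This paper | $\exp(\tilde O(\sqrt{\log n}))$ | $O(1)$ |

*Table 1: Reads and accuracy of linear recovery maps.*

## 3 Road to $n^{o(1)}$ reads with PSS

The construction has three steps, proved in Appendix A.

**A Hadamard matrix is sparse up to a few small lookup tables.** Alman and Williams [17] used polynomial interpolation to write the Walsh–Hadamard matrix as a sparse matrix plus a low-rank one. We also need the low-rank part to be readable with few lookups, a distinction studied in [18]. We achieve this with tables indexed by subsets of a token's bits. The subsets are random, as in DNF approximations of majority [19].

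**Lemma 6.** Let $N=4^p$ with $p\ge1$, and let $0<\beta\le1/2$. There are an $N\times N$ orthogonal matrix $H$ with entries $\pm N^{-1/2}$, an $N\times N$ matrix $B$, and a $0/1$ matrix $Q$ with at most $\beta N$ columns, such that
$$\operatorname{range}(H-B)\subset\operatorname{range}(Q).$$
Both $B$ and $Q$ are $e^{O(\Lambda(N,\beta))}$-sparse.

**Hashing several Hadamard bases balances every vector.** Following Indyk [20], we combine an uncertainty principle with an extractor.

**Lemma 7.** Let $H$ be as above, $1\le k\le N$, $0<\gamma\le1/2$ and $J=\lceil8/\gamma\rceil$. Suppose $N\ge C(J\log N)^4$. There are diagonal sign matrices $D_1,\dots,D_J$, an integer $\Delta\le(J\log N)^{O(1)}$, and a map $h:[JN]\times[\Delta]\to[k]$ taking each value at most $2JN\Delta/k$ times, with the following property.

Let $u_i$ be the columns of $U=J^{-1/2}[D_1H,\dots,D_JH]$, and set
$$\Sigma_r=\frac k\Delta\sum_{(i,a):\,h(i,a)=r}u_iu_i^\top.$$
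Then, for all vectors $y,y'$,
$$\frac1k\sum_{r=1}^k|y^\top(\Sigma_r-I)y'|\le\gamma\|y\|_2\|y'\|_2.\tag{1}$$

**A nearly Gaussian matrix fits inside a sparse one.** We multiply $U$ by a sparse Gaussian matrix, much as in the fast Johnson–Lindenstrauss transform [21]. We then replace each copy of $H$ using Lemma 6.

**Lemma 8.** Let $1\le k\le n$ and $0<\gamma\le1/2$. There are random matrices $A\in\mathbb R^{n\times k}$ and $R$ such that:

1. The columns of $A$ are independent centered Gaussian vectors whose covariances satisfy (1).
2. $R$ has at most $k+\gamma n$ columns, and $\operatorname{range}(A)\subset\operatorname{range}(R)$.
3. $R$ has at most $t=e^{O(\Lambda(n,\gamma))}$ nonzeros per row and at most $tn/k$ per column.

An individual $\Sigma_r$ may have very low rank. The average bound (1) is all that the proofs need.

## 4 Conclusion

For subpolynomial embedding dimension and compression ratio, a linear recovery map with $n^{o(1)}$ reads has asymptotically at least the capacity of the dense Gaussian map. This holds for arbitrary sets of acceptable tables.

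We have not proved a matching lower bound on reads for general linear maps. Whether polylogarithmic sparsity suffices is not settled here, and for $\ell_1$ sections this is a question of [14]. Nor do we settle whether $n^{o(1)}$ reads suffice at polynomial compression ratios.

## Appendix A: Proofs of Lemmas 6–8

### Proof of Lemma 6

Put $q=2p+1$. Index rows and columns by the $N$ strings of even weight in $\{0,1\}^q$. Let $j(x,y)\in\{0,\dots,p\}$ be half the Hamming distance, and set
$$H_{xy}=N^{-1/2}(-1)^{j(x,y)}.$$
Since $j(x,y)=|x|/2+|y|/2-x\cdot y$, this is $N^{-1/2}(-1)^{x\cdot y}$ up to row and column signs. For distinct even strings $x,x'$, the string $x\oplus x'$ is neither zero nor all ones, because $q$ is odd. It therefore defines a nontrivial character of the group of even strings. Hence $H$ is orthogonal.

Let $b=\lceil\sqrt{q\log(4q/\beta)}\,\rceil$. If $2b>p$, then $N=e^{O(\Lambda(N,\beta))}$, and we take $B=H$ and $Q$ empty. Assume now that $2b\le p$.

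**The sparse part.** Let $\pi$ be the polynomial of degree at most $p-2b$ with $\pi(j)=(-1)^j$ for $j=2b,\dots,p$. Set
$$B_{xy}=H_{xy}-N^{-1/2}\pi(j(x,y)).$$
This vanishes at Hamming distance $4b$ or more. Each row and column of $B$ thus has at most $(eq/4b)^{4b}=e^{O(\Lambda(N,\beta))}$ nonzeros.

For fixed $y$, the function $j(x,y)$ is affine in $x$. Every column of $H-B$ is therefore a linear combination of monomials $\prod_{i\in I}x_i$ with $|I|\le p-2b$.

**The lookup tables.** Such a set $I$ has at least $q/2+2b$ elements in its complement. A uniformly random $b$-subset of $[q]$ avoids $I$ with probability at least
$$\Big(\frac{q/2+b}{q}\Big)^b=2^{-b}\Big(1+\frac{2b}q\Big)^b\ge2^{-b}e^{b^2/q}\ge2^{-b}\frac{4q}\beta.$$
In particular, $\beta2^b/4\ge1$. Draw $\nu=\lceil\beta2^b/4\rceil\le\beta2^b/2$ independent subsets $W_1,\dots,W_\nu$. A given $I$ meets all of them with probability at most $e^{-q}$. There are at most $2^q$ sets $I$, so we can fix a choice in which each $I$ avoids some $W_a$.

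For each $a$ and each assignment to the bits outside $W_a$, give $Q$ the indicator of that assignment as a column. Every monomial above is a sum of such columns. There are $\nu2^{q-b}\le\beta N$ columns. Each row has $\nu\le2^b$ nonzeros, and each column has at most $2^b$. ∎

### Proof of Lemma 7

**No vector is concentrated on a few $u_i$.** Lemma 3.5 of [22], applied to the rows of $\sqrt NH$, states that for a uniformly random diagonal sign matrix $D$ and $2\le s\le N$,
$$\mathbb E\max_{|I|\le s}\|(H^\top DH)_{I,I}\|\le C_0\sqrt{s/N}\,\log^2N.$$
Here $C_0\ge1$ is absolute. Take $s=\lfloor N/(C_0J^2\log^2N)^2\rfloor$, which is at least 2 by hypothesis.

For independent $D_j$, each product $D_jD_{j'}$ with $j\ne j'$ is uniform. We can therefore fix the signs so that
$$\sum_{j\ne j'}\max_{|I|\le s}\|(H^\top D_jD_{j'}H)_{I,I}\|\le1.$$
The Gram matrix of any $s$ columns of $U$ then has norm at most $2/J$.

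Let $y$ be a unit vector. Since $UU^\top=I$, the numbers $\mu_i=\langle u_i,y\rangle^2$ sum to 1. The largest $s$ of them sum to at most $2/J\le\gamma/4$, and each of the others is at most $1/s$.

**Choice of the hash function.** Put $\Delta=\lceil32(JN/(\gamma s))^2\rceil$ and choose $h$ uniformly at random. For $Z\subset[k]$, let
$$\phi_i(Z)=\frac{\#\{a:h(i,a)\in Z\}}\Delta-\frac{|Z|}k.$$
For fixed $I\subset[JN]$ and $Z$, Hoeffding's inequality gives
$$\Pr\Big[\sum_{i\in I}\phi_i(Z)>\frac{\gamma s}4\Big]\le\exp\Big(-\frac{\gamma^2s^2\Delta}{8JN}\Big)\le e^{-4JN}.$$
There are at most $4^{JN}$ pairs $(I,Z)$. By Chernoff's bound, some value is taken more than $2JN\Delta/k$ times with probability at most $Ne^{-\Delta/3}<1/2$. Fix an $h$ for which none of these events occurs.

**The bound (1).** Separate the largest $s$ of the $\mu_i$ from the rest. For every $Z$,
$$\sum_{r\in Z}\frac{y^\top\Sigma_ry-1}k=\sum_i\mu_i\phi_i(Z)\le\frac\gamma4+\frac1s\sum_i\phi_i(Z)_+\le\frac\gamma2.$$
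The left side is zero for $Z=[k]$. This proves (1) when $y'=y$.

For unit $y,y'$, polarization bounds the left side of (1) by
$$\frac\gamma4\big(\|y+y'\|_2^2+\|y-y'\|_2^2\big)=\gamma.$$
The general case follows by scaling. ∎

### Proof of Lemma 8

Let $N$ be the least power of 4 with $N\ge n$, and let $J=\lceil8/\gamma\rceil$. If $N<C(J\log N)^4$, then $n=e^{O(\Lambda(n,\gamma))}$, and we take $A=R=G$.

Otherwise apply Lemma 6 with $\beta=\gamma/(4J)$, and then Lemma 7. Let $\Gamma\in\mathbb R^{JN\times k}$ have independent centered Gaussian entries with
$$\operatorname{Var}\Gamma_{ir}=\frac k\Delta\,\#\{a:h(i,a)=r\}.$$
Define
$$A=U\Gamma,\qquad R_0=J^{-1/2}[D_1B,\dots,D_JB]\,\Gamma,\qquad R=[R_0,D_1Q,\dots,D_JQ].$$
The columns of $A$ are independent, with covariances $\Sigma_r$. The columns of $A-R_0$ lie in $\sum_j\operatorname{range}(D_jQ)$, which gives the inclusion of ranges. The number of columns of $R$ is at most $k+J\beta N\le k+\gamma n$.

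Suppose $B$ and $Q$ are $t_0$-sparse. Then $R$ has at most $J(\Delta+1)t_0$ nonzeros per row and $2JN\Delta t_0/k$ per column. Both $t_0$ and $J\Delta$ are $e^{O(\Lambda(n,\gamma))}$. Deleting the last $N-n$ rows of $A$ and $R$ preserves all three properties. ∎

## Appendix B: Proofs of Theorem 4 and Corollary 5

We use two standard facts.

**Gaussian concentration.** An $a$-Lipschitz function of a standard Gaussian vector deviates from its mean by at least $u$, in a given direction, with probability at most $e^{-u^2/(2a^2)}$.

**Gordon's inequality [8].** Let $X_{y,v}$ and $Y_{y,v}$ be centered Gaussian processes with
$$\mathbb E(X_{y,v}-X_{y',v'})^2\le\mathbb E(Y_{y,v}-Y_{y',v'})^2,$$
with equality whenever $y=y'$. Then $\mathbb E\min_y\max_vX_{y,v}\ge\mathbb E\min_y\max_vY_{y,v}$. The statement for finite index sets extends to the continuous processes below by approximation.

### Proof of Theorem 4

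We may assume $w(T)\le\sqrt k$. Apply Lemma 8 with $\gamma=\eta^3k/(81n)$, which gives the stated size and sparsity. Put
$$L^2=9/\eta,\qquad\kappa=L^2\gamma\le\eta^2/9,\qquad V=\{v\in\mathbb R^k:\|v\|_2\le1,\ \|v\|_\infty\le L/\sqrt k\}.$$
By (1), for $v,v'\in V$ and any $z$,
$$\sum_r|v_rv_r'|\,z^\top\Sigma_rz\le(1+\kappa)\|z\|_2^2.\tag{2}$$

**Comparison.** Let $s_r(y)=(y^\top\Sigma_ry)^{1/2}$. With independent standard Gaussian vectors $\xi\in\mathbb R^k$ and $g\in\mathbb R^n$, define on $T\times V$
$$X_{y,v}=y^\top Av,\qquad Y_{y,v}=\sum_rv_rs_r(y)\xi_r+\sqrt{1+\kappa}\,\langle g,y\rangle.$$
Writing $s_r=s_r(y)$ and $s_r'=s_r(y')$, we have
$$\mathbb E(X_{y,v}-X_{y',v'})^2=\sum_r(v_rs_r-v_r's_r')^2+2\sum_rv_rv_r'(s_rs_r'-y^\top\Sigma_ry').$$
Moreover,
$$0\le2(s_rs_r'-y^\top\Sigma_ry')\le(y-y')^\top\Sigma_r(y-y').$$
By (2), the second term in the increment has absolute value at most $(1+\kappa)\|y-y'\|_2^2$. Gordon's inequality therefore applies.

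**The comparison process.** By (1), $\sum_r(s_r-1)^2\le\sum_r|s_r^2-1|\le\gamma k$. Hence
$$\Big|\sum_rv_r(s_r-1)\xi_r\Big|\le\sqrt\kappa\,\|\xi\|_2.$$
Let $u=\xi/\|\xi\|_2$, and obtain $v\in V$ by zeroing the entries with $|u_r|>L/\sqrt k$. Then
$$\langle v,\xi\rangle\ge\|\xi\|_2\Big(1-\frac k{L^2}\sum_ru_r^4\Big).$$
The vector $u$ is independent of $\|\xi\|_2$. Also $\mathbb E\sum_ru_r^4\le3/k$ and $\mathbb E\|\xi\|_2\ge\sqrt k-1$. It follows that
$$\mathbb E\min_y\max_vX_{y,v}\ge\Big(1-\frac3{L^2}-\sqrt\kappa\Big)(\sqrt k-1)-(1+\kappa)w(T)\ge(1-\eta)\sqrt k-1-w(T).$$

**Concentration.** By (2), each $X_{y,v}$ has variance at most 2. So $\min_y\max_vX_{y,v}$ is a $\sqrt2$-Lipschitz function of the standard Gaussians defining $A$. If $R^\top y=0$ for some $y\in T$, then $A^\top y=0$, and this function is zero. Gaussian concentration gives the stated bound. ∎

### Proof of Corollary 5

**Upper bound.** Let
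$$T=\Big\{Y\in\mathbb R^{n\times d}:\|Y\|_F=1,\ \sum_i\|Y[i]\|_2\le\sqrt K\Big\}.$$
Put $u=\sqrt{2\log(n/K)}$ and $\tau=\sqrt d+u$. For a standard Gaussian table $g$ and $Y\in T$,
$$\langle g,Y\rangle\le\tau\sqrt K+\Big(\sum_i(\|g[i]\|_2-\tau)_+^2\Big)^{1/2}.$$
By concentration, each summand has expectation at most $\int_0^\infty2ze^{-(u+z)^2/2}\,dz\le2K/n$. Hence $1+w(T)<\sqrt K(\tau+5/2)$.

Set $\eta'=\eta/5$ and $k=\lceil(1-\eta')^{-2}K(\tau+5/2)^2\rceil$. Then $k\ge Kd$ and $(1+\eta')k\le(1+\eta)K(\tau+3)^2$. If $k>nd$, use the identity map. Otherwise Theorem 4, in dimension $nd$ and with parameter $\eta'$, gives an $R$ of the required size and sparsity with $\ker R^\top\cap T=\emptyset$. By duality,
$$\min_M\|RM-E\|_{2,\infty}=\max\Big\{\langle E,Y\rangle:R^\top Y=0,\ \sum_i\|Y[i]\|_2\le1\Big\}\le\frac{\|E\|_F}{\sqrt K}.$$

**Lower bounds.** Suppose $m<(K-1)d$, and put $j=\lfloor m/d\rfloor+1<K$. Some nonzero $Y\in\ker R^\top$ is supported on $j$ rows. The guarantee for $E=Y$ would give
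$$\|Y\|_F^2=\langle Y-RM,Y\rangle\le\sqrt{j/K}\,\|Y\|_F^2,$$
a contradiction.

For the second bound, restrict to the first column of the table. By [9], for every subspace of $\mathbb R^n$ of dimension at most $m<n$, some unit vector is at $\ell_\infty$ distance at least $c\min\{1,\sqrt{\log(en/m)/m}\}$ from it. For $K\ge C$, this forces $m=\Omega(K\log(en/K))$. The same bound is immediate if $m\ge n$. ∎

## Appendix C: Proof of Theorem 3

We first compare $A$ and $G$ on a Lipschitz function. The proof adapts the soft-maximum interpolation of [23] to table-valued processes.

**Lemma 9.** Let $0<\theta\le1/2$, and let $A$ be as in Lemma 8 with $\gamma\le\theta^5/(14d^2)$. Let $f:\mathbb R^{n\times d}\to\mathbb R$ be 1-Lipschitz in Frobenius norm, and put
$$\Phi(G)=\min_{\|M\|_F\le1}f(GM/\sqrt n).$$
With probability at least $1-e^{-\theta^2n/4}$, some $M$ satisfies $f(AM/\sqrt n)\le\mathbb E\Phi(G)+9\theta$.

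*Proof.* Write $X_M=GM/\sqrt n$ and $Y_M=AM/\sqrt n$, with $A$ and $G$ independent. Put $L=2/\theta$. Let $\mathcal N$ be a $\theta$-net, in Frobenius norm, inside the set
$$\{M:\|M\|_F\le1,\ |M_{ra}|\le L/\sqrt k\text{ for all }r,a\}.$$
We can take $|\mathcal N|\le(3/\theta)^{kd}\le e^{3nd/\theta}$.

**The dense map needs only $\mathcal N$.** Fix $G$ and a minimizer $M^*$. Let $O$ be a uniformly random $k\times k$ orthogonal matrix. The fourth powers of the entries of $OM^*$ have expected sum at most $3/k$. Zeroing the entries of absolute value above $L/\sqrt k$ therefore removes expected squared norm at most $3/L^2\le\theta^2$. So the expected distance from $OM^*$ to $\mathcal N$ is at most $2\theta$.

The matrix $GO^\top$ sends $OM^*$ to $GM^*$ and has the same law as $G$. Since $\mathbb E\|G\|\le2\sqrt n$ [24],
$$\mathbb E\min_{M\in\mathcal N}f(X_M)\le\mathbb E\Phi(G)+4\theta.\tag{3}$$

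**The covariances nearly agree.** Let $Z,Z'$ be tables with columns $Z_a,Z_b'$. For $M,M'\in\mathcal N$,
$$\mathbb E\langle Y_M,Z\rangle\langle Y_{M'},Z'\rangle-\mathbb E\langle X_M,Z\rangle\langle X_{M'},Z'\rangle=\frac1n\sum_{a,b,r}M_{ra}M'_{rb}\,Z_a^\top(\Sigma_r-I)Z'_b.$$
By (1), its absolute value is at most
$$\frac{\gamma L^2}n\sum_{a,b}\|Z_a\|_2\|Z_b'\|_2\le\frac\kappa n\|Z\|_F\|Z'\|_F,\qquad\kappa=\frac{4\gamma d}{\theta^2}\le1.$$
Thus every $(M,M')$ block of the covariance difference $C_Y-C_X$ has operator norm at most $\kappa/n$.

**Smoothing.** Let $\tilde f(x)=\mathbb Ef(x+\delta\xi)$, where $\xi$ is a standard Gaussian table and $\delta=\theta/\sqrt{nd}$. Then $\tilde f$ is smooth and 1-Lipschitz, and $|\tilde f-f|\le\theta$. Viewing tables as vectors,
$$\nabla^2\tilde f(x)=\delta^{-1}\mathbb E[\nabla f(x+\delta\xi)\,\xi^\top].$$
This matrix has nuclear norm at most $\sqrt{nd}/\delta=nd/\theta$.

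Put $\lambda=3nd/\theta^2$. For $x=(x_M)_{M\in\mathcal N}$, define
$$F(x)=-\frac1\lambda\log\sum_Me^{-\lambda\tilde f(x_M)}.$$
Then
$$\min_Mf(x_M)-2\theta\le F(x)\le\min_Mf(x_M)+\theta.\tag{4}$$
Let $p_M$ be the probabilities proportional to $e^{-\lambda\tilde f(x_M)}$. The $(M,M')$ block of $\nabla^2F$ is
$$\mathbf 1_{M=M'}\,p_M\nabla^2\tilde f(x_M)-\lambda(\mathbf 1_{M=M'}\,p_M-p_Mp_{M'})\nabla\tilde f(x_M)\nabla\tilde f(x_{M'})^\top.$$
The nuclear norms of these blocks sum to at most $nd/\theta+2\lambda\le7nd/\theta^2$.

**Interpolation.** Gaussian integration by parts gives
$$\mathbb EF(Y)-\mathbb EF(X)=\frac12\int_0^1\mathbb E\big\langle C_Y-C_X,\ \nabla^2F(\sqrt u\,Y+\sqrt{1-u}\,X)\big\rangle\,du.$$
Pairing operator and nuclear norms block by block bounds this by
$$\frac\kappa{2n}\cdot\frac{7nd}{\theta^2}=\frac{14\gamma d^2}{\theta^4}\le\theta.$$
Together with (3) and (4), this gives $\mathbb E\min_{\mathcal N}f(Y_M)\le\mathbb E\Phi(G)+8\theta$.

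Each $Y_M$ has covariance of norm at most $(1+\kappa)/n\le2/n$. Hence $\min_{\mathcal N}f(Y_M)$ is a $\sqrt{2/n}$-Lipschitz function of the standard Gaussians defining $A$. Concentration completes the proof. ∎

### Completing the proof of Theorem 3

**Choice of the map.** Put
$$K=c_0\eta^2n,\qquad\theta=\frac\eta{51}\sqrt{K/n},$$
where $c_0\le1$ is a small absolute constant. Define the constant $c$ in the theorem by $c\eta^4=\theta^2/4$. If $K<1$, the hypothesis on $\mathcal C$ asks for a probability above 1. So assume $K\ge1$.

Corollary 5, with $d=1$ and parameter $1/2$, gives a fixed matrix $R_2$. It has $O(K\log(en/K))$ columns, which is at most $\eta n/2$ when $c_0$ is small enough. Applying its guarantee to each column of a table $W$ gives
$$\min_{M_2}\|R_2M_2-W\|_{2,\infty}\le\|W\|_F/\sqrt K\quad\text{for every }W.\tag{5}$$
Take $A$ and $R_1$ from Lemma 8 with $\gamma=\theta^5/(14d^2)\le\eta/2$, and set $R=[R_1,R_2]$. This matrix has at most $k+\eta n$ columns and makes $e^{O(\Lambda(n,\eta/d))}$ reads.

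**Error in Frobenius norm.** If $0\in\mathcal C$, there is nothing to prove. Otherwise let $f$ be the Frobenius distance to the set $\{E/(5\|E\|_F):E\in\mathcal C\}$.

By [24], $\Pr[\sigma_{\min}(G)<\sqrt n-\sqrt k-u]\le e^{-u^2/2}$. Since $k\le n/2$, we have $\sigma_{\min}(G)\ge\sqrt n/5$ except with probability $e^{-n/250}$. If this holds and $G$ represents a table in $\mathcal C$, then $\Phi(G)=0$. Therefore
$$\Pr[\Phi(G)=0]\ge2e^{-\theta^2n/4}-e^{-n/250}\ge e^{-\theta^2n/4}.$$
The function $\Phi$ is $n^{-1/2}$-Lipschitz, so this probability is also at most $\exp(-n(\mathbb E\Phi)^2/2)$. Hence $\mathbb E\Phi\le\theta$.

By Lemma 9, with probability at least $1-e^{-\theta^2n/4}$, some $M$ has $f(AM/\sqrt n)\le10\theta$. Rescaling and using $\operatorname{range}(A)\subset\operatorname{range}(R_1)$, we obtain $E\in\mathcal C$ and $M_1$ with
$$\|R_1M_1-E\|_F\le51\theta\|E\|_F.$$

**Error in each row.** Apply (5) to $W=E-R_1M_1$. For some $M_2$,
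$$\|R_1M_1+R_2M_2-E\|_{2,\infty}\le\frac{51\theta\|E\|_F}{\sqrt K}=\eta\,\frac{\|E\|_F}{\sqrt n}.$$
Stacking $M_1$ and $M_2$ gives the required memory $M'$. ∎
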